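# Model-Free Distributed Adaptive Consensus on Rooted Directed Graphs for Stabilizable and Detectable Linear Agents and a Class of Lipschitz Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed adaptive consensus protocols need no knowledge of the graph, but for general linear agents their gains are computed from the agent model. This paper constructs one protocol that needs neither graph nor model. Each agent measures only a weighted sum of relative outputs, and no messages are exchanged. The protocol gives exponential consensus for all stabilizable and detectable linear agents with a common state matrix, whose order and coefficients are unknown. The graph may switch, with an unknown positive dwell time, among finitely many directed graphs that each have a spanning tree. The agents need clocks of equal rate, and agents with different input or output matrices must carry different labels. Adaptation stops in finite time. The same protocol applies to Lipschitz agents that satisfy a contraction condition and a strong observability condition. For identical agents that measure relative states, a model-free edge-based protocol without clocks or labels is also given.

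## I. Introduction

Consensus is a basic task in the coordination of vehicles, sensors and other networked systems. Graph conditions for integrator agents were established in [2], [3]. General linear agents were treated in [4], with a coupling weight that depends on the Laplacian spectrum. Li, Ren, Liu and Fu [1] removed this dependence by adapting one weight per edge. Their main theorem covers identical stabilizable agents that measure relative states over a fixed connected undirected graph.

That theorem has since been extended in several directions. Dynamic output feedback and switching undirected graphs are treated in [5], and directed leader-follower graphs in [6]. Stabilizable and detectable agents on directed graphs are covered in [7], using absolute outputs and an exchange of observer variables. The protocols in [8] use relative outputs alone, with observers that reject unknown inputs. The recent communication-free protocol in [9] requires minimum-phase, left-invertible agents of relative degree one. All of these protocols are computed from the agent model.

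Adaptive results for unknown agents rely on special structure. Examples are minimum-phase agents of relative degree one [10] and low-order agents with unknown control directions [11], [12]. Data-driven methods such as [13] instead compute a controller from collected data.

This paper shows that the model can be discarded along with the graph information. We give a protocol that depends only on an agent's numbers of inputs and outputs, an integer label, and a desired rate $\mu\ge0$. It improves the main theorem of [1] as follows.

1. The order of the agents and all their matrices are unknown, and no bounds on them are needed.
2. One aggregated relative output replaces the relative states. The agents may be both exponentially unstable and non-minimum-phase.
3. The agents share a state matrix $A$, but agents with different labels may have unrelated input and output matrices $B_i$, $C_i$.
4. The graph may switch with a positive dwell time among finitely many directed graphs with spanning trees.
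5. Convergence is exponential with a rate above $\mu$, and the transient bound grows linearly in the initial disagreement up to logarithmic factors.

Each triple $(A+\mu I,B_i,C_i)$ must be stabilizable and detectable, and the local clocks must run at the same rate. For identical agents, the condition on the triple is necessary even when the model and the graph are known. To our knowledge, no earlier protocol achieves consensus for this whole class without a model. The result settles what information is needed, but its constants can be very large.

Several ingredients are classical. Searching a dense set of controllers is due to Mårtensson [14], and switching on the violation of a performance bound appears in [15]. Both use a single supervisor, while the decentralized switching scheme in [16] uses weak communication between stations. Periodic feedback and shaped hold functions are known to overcome limitations of time-invariant control [17]–[19]. Medians are used to reject corrupted sensors in [20].

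Two further arguments are needed here. First, agents that search independently need not agree on a controller, because those that lag behind act on the others as a relatively small disturbance (Lemma 2). Second, if all inputs are short pulses, a median over time slots removes the unknown inputs of the neighbors, whatever the clock offsets (Lemma 3).

Section II treats linear agents and Section III Lipschitz agents. Section IV covers an edge-based protocol, bounded disturbances and leaders. Section V gives two examples, and Section VI concludes.

*Notation.* We use $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_\infty$ for the essential supremum, and $G^+$ for the pseudoinverse. Let $\Pi=I_N-\frac1N\mathbf 1\mathbf 1^T$. A symbol without its agent index denotes the stacked vector. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$. Each proof says what the constant is independent of.

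## II. Adaptive Consensus for Multi-Agent Systems with Unknown Linear Dynamics

Consider $N\ge2$ agents

$$
\dot x_i=Ax_i+B_iu_i,\qquad \zeta_i=C_i\xi_i,\qquad \xi_i=\sum_{j=1}^Na_{ij}(t)(x_i-x_j),\tag{1}
$$

with states $x_i\in\mathbf R^n$, inputs $u_i\in\mathbf R^{p_i}$ and measurements $\zeta_i\in\mathbf R^{q_i}$. Here $a_{ij}(t)\ge0$ is the weight of the edge from $j$ to $i$. The Laplacian $\mathcal L(t)$ is defined by $\xi_i=\sum_j\mathcal L_{ij}(t)x_j$. Consensus means that the disagreement $e=(\Pi\otimes I_n)x$ tends to zero.

**Assumption 1.** $\mathcal L(t)$ takes finitely many values, and each corresponding graph has a directed spanning tree. It is constant on intervals $[t_j,t_{j+1})$, where $t_0=0$ and $t_{j+1}-t_j\ge T_d$ for some $T_d>0$.

For such a graph, zero is a simple Laplacian eigenvalue and the others have positive real parts [3]. Since $\mathcal L\Pi=\mathcal L$, the restriction of $-\Pi\mathcal L$ to $\mathbf 1^\perp$ is Hurwitz.

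The result to be improved is the following.

**Lemma 1** ([1, Theorem 1]). *Let $B_i=B$, and let the graph be fixed, undirected and connected, with $a_{ij}\in\{0,1\}$. Let $P>0$ satisfy $AP+PA^T-2BB^T<0$, and put $F=-B^TP^{-1}$. For $\kappa_{ij}=\kappa_{ji}>0$ and $c_{ij}(0)=c_{ji}(0)$, the protocol*

$$
u_i=F\sum_jc_{ij}a_{ij}(x_i-x_j),\qquad \dot c_{ij}=\kappa_{ij}a_{ij}|F(x_i-x_j)|^2\tag{2}
$$

*achieves consensus, and every $c_{ij}$ has a finite limit.*

Protocol (2) cannot be written down without $A$ and $B$. We give the agents no such knowledge. Agent $i$ has only a label $\ell_i\in\mathbf N$ and a clock reading $t+\theta_i$, with an arbitrary offset $\theta_i\ge0$.

**Assumption 2.** If $\ell_i=\ell_j$, then $(B_i,C_i)=(B_j,C_j)$.

This holds whenever the labels are distinct. It also holds for identical agents that all have the same label.

### A. The protocol

A *pulse controller* $\Sigma=(h,k,\Phi,\Psi)$ consists of a period $h\in(0,1]$, an odd integer $k\ge1$, and continuous kernels $\Phi:[0,1]\to\mathbf R^{\nu\times q}$ and $\Psi:[0,1]\to\mathbf R^{p\times\nu}$, for some $\nu\ge1$. Put $\delta=h/k$, and extend all signals by zero to negative times.

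When agent $i$ runs $\Sigma$ on a signal $\zeta$, it *fires* at the times $s\in h\mathbf Z-\theta_i$. It divides $[s-h,s]$ into $k$ *slots* of length $\delta$ and computes

$$
v_l=\int_0^1\Phi(\tau)\,\zeta(s-l\delta+\tau\delta)\,d\tau,\qquad m=\operatorname{med}(v_1,\dots,v_k),
$$

where the median is componentwise. Its output is

$$
\Sigma[\zeta](t)=\begin{cases}\Psi\big((t-s)/\delta\big)\,m,&s\le t<s+\delta,\\ 0,&s+\delta\le t<s+h.\end{cases}
$$

We call $[s,s+\delta)$ a *pulse interval*, and $g=\sqrt\nu\,\|\Phi\|_\infty\|\Psi\|_\infty$ the *gain* of $\Sigma$. The scalar median is 1-Lipschitz for the maximum norm. Hence $\Sigma[0]=0$ and

$$
|\Sigma[\zeta](t)-\Sigma[\zeta'](t)|\le g\sup_{[t-2,t]}|\zeta-\zeta'|.\tag{3}
$$

A pulse controller is *rational* if $h$ is rational and the kernels are polynomials with rational coefficients. A *table* assigns rational controllers of matching dimensions to finitely many triples $(\ell,p,q)$, and the zero controller to all other triples.

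There are countably many tables. Fix a list $\mathcal T_0,\mathcal T_1,\dots$ of all of them in which the gains in $\mathcal T_j$ are at most $2^j$. This can be arranged by inserting copies of the zero table. For an integer $c\ge1$, let $2^{j(c)}$ be the largest power of two dividing $c$. Let $\Sigma_{i,c}$ be the controller that $\mathcal T_{j(c)}$ assigns to $(\ell_i,p_i,q_i)$. Then $\Sigma_{i,c}$ has gain at most $c$, and $\mathcal T_j$ recurs with period $2^{j+1}$ in $c$.

Fix $\mu\ge0$ and put $\sigma_c=(c!)^2$. Agent $i$ keeps an integer index $c_i$, with $c_i(0^-)=1$, and monitors the inequality

$$
|\zeta_i(t)|<\sigma_{c_i}\,\mathrm e^{-(\mu+1/c_i)(t+\theta_i)}.\tag{4}
$$

The right side increases to infinity with $c_i$. Whenever (4) fails, the agent raises $c_i$ to the least value that restores it and clears its memory. Its input is thus

$$
u_i(t)=\Sigma_{i,c}[\zeta_i^c](t),\qquad c=c_i(t),\tag{5}
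$$

where $\zeta_i^c$ equals $\zeta_i$ at the times when $c_i=c$ and is zero otherwise.

The indices are right-continuous. Between firing times and index changes, the inputs are determined by past data. The closed loop therefore has a unique solution, which can cease to exist only if some index becomes unbounded.

### B. Convergence analysis

For use in Section III, the next two lemmas are stated for the agents

$$
\dot x_i=\phi(x_i)+B_iu_i,\qquad \phi(x)=Ax+D_1f(x),\tag{6}
$$

with $f$ globally Lipschitz and $\zeta_i$ as in (1). The linear case is $D_1=0$.

For a weight $\psi(t)=\mathrm e^{-\lambda t}+\varepsilon$ with $\lambda,\varepsilon\ge0$, let $\|y\|_{\psi,T}$ be the essential supremum of $|y|/\psi$ on $[0,T]$. We repeatedly use $\psi(s)\le\mathrm e^{\lambda|t-s|}\psi(t)$.

Call pulse controllers $\Sigma_1,\dots,\Sigma_N$ *synchronizing* if there are $\bar\mu>\mu$ and $\Gamma>0$ such that every solution of

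$$
\dot x_i=\phi(x_i)+B_i\Sigma_i[\zeta_i]+w_i\tag{7}
$$

on an interval $[0,T]$, with $w$ bounded and measurable, satisfies

$$
\|e\|_{\psi,T}\le\Gamma\big(|e(0)|+\|w\|_{\psi,T}\big)\qquad\text{for all }\lambda\in[0,\bar\mu],\ \varepsilon\ge0.\tag{8}
$$

**Lemma 2.** *Suppose that Assumption 1 holds and that some table assigns synchronizing controllers to the agents (6). Then the solution under (4)–(5) exists for all $t\ge0$. Moreover, there is a constant $M$, independent of $x(0)$, such that with $r=3+|e(0)|$,*

$$
c_i(t)\le M\ln r,\qquad |e(t)|+|u(t)|\le Mr(\ln r)^M\exp\Big(-\mu t-\frac{t}{M\ln r}\Big).\tag{9}
$$

*Proof.* Let $\mathcal T_j$ be that table. Consider an integer $c\ge2$ with

$$
j(c)=j,\qquad \mu+1/c\le\bar\mu,\qquad \sigma_{c-1}\ge r,\tag{10}
$$

and put $\psi(t)=\mathrm e^{-(\mu+1/c)t}$. Let $T$ be a time in the interval of existence such that all indices are at most $c$ on $[0,T)$. The constants below are independent of $c$, $T$ and $x(0)$.

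We compare $u_i$ with $\bar u_i=\Sigma_{i,c}[\zeta_i]$. By (4),

$$
|\zeta_i(t)|\le\sigma_{c-1}\psi(t)\qquad\text{whenever }c_i(t)<c.
$$

Let $t<T$. If $c_i(t)<c$, this bound holds on all of $[0,t]$, and (3) bounds $u_i(t)$ and $\bar u_i(t)$ separately. If $c_i(t)=c$, then $\zeta_i-\zeta_i^c$ is nonzero on $[0,t]$ only where $c_i<c$, and (3) bounds $u_i(t)-\bar u_i(t)$ directly. In both cases,

$$
|u_i(t)-\bar u_i(t)|\le2\mathrm e^{2\bar\mu}c\,\sigma_{c-1}\psi(t)=2\mathrm e^{2\bar\mu}\frac{\sigma_c}{c}\psi(t).
$$

The actual trajectory solves (7) with $\Sigma_i=\Sigma_{i,c}$ and $w_i=B_i(u_i-\bar u_i)$. Since $|e(0)|\le\sigma_c/c$, inequality (8) gives a constant $b_0$ such that

$$
|e(t)|+|\zeta_i(t)|\le b_0\frac{\sigma_c}{c}\psi(t),\qquad 0\le t\le T.\tag{11}
$$

Suppose also that $c>b_0\exp(\bar\mu\max_i\theta_i)$. Then (11) shows that (4) holds with index $c$ at time $T$, for every agent. Hence there is no first time at which an index exceeds $c$. The solution is therefore global, and (11) holds for all $t$. By (3), $|u(t)|\lesssim\sigma_c\psi(t)$.

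It remains to choose $c$. Let $c_r$ be the least integer with $\sigma_{c_r}\ge r$. Then $4^{c_r-2}\le\sigma_{c_r-1}<r$, so $c_r\lesssim\ln r$. Because $\mathcal T_j$ recurs periodically, all requirements on $c$ are met by some $c\in(c_r,c_r+J]$, with $J$ independent of $r$. For this $c$,

$$
c\lesssim\ln r,\qquad \sigma_c\le\sigma_{c_r-1}\,c^{2J+2}\lesssim r(\ln r)^{2J+2}.
$$

This proves (9). ∎

The next lemma shows that pulse controllers can imitate a network with direct state coupling.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and put $k=4N+3$. Suppose that there are $R_1,R_2\in\mathbf R^{n\times n}$ and $b>0$ with the following properties.*

**(H1)** *There are $\alpha>\mu$ and $\beta>0$ such that, for every locally bounded measurable $d$, the disagreement $\tilde e=(\Pi\otimes I)z$ of the network*

$$
\dot z_i=\phi(z_i)+R_1R_2\sum_j\mathcal L_{ij}(t)z_j+d_i\tag{12}
$$

*satisfies*

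$$
|\tilde e(t)|\le\beta\mathrm e^{-\alpha t}|\tilde e(0)|+\beta\int_0^t\mathrm e^{-\alpha(t-s)}|d(s)|\,ds.\tag{13}
$$

**(H2)** *For each $h\in(0,1]$ there are $b_h\ge1$ and continuous kernels $\Phi_i$ such that every solution of $\dot\xi=A\xi+D_1\varphi+\omega$ on $[0,\delta]$ satisfies*

$$
\Big|\int_0^1\Phi_i(\tau)C_i\xi(\tau\delta)\,d\tau-R_2\xi(0)\Big|\le bh\big(|\xi(0)|+\|\varphi\|_\infty\big)+b_h\|\omega\|_\infty.
$$

**(H3)** *For each $h\in(0,1]$ there are continuous kernels $\Psi_i$ and absolutely continuous $Y_i:[0,h]\to\mathbf R^{n\times n}$ such that $Y_i(0)=Y_i(h)=0$, $|Y_i|\le bh$ on $[\delta,h]$, and*

$$
\big|\phi(z+Y_im)-\phi(z)+(B_iU_i-\dot Y_i-R_1)m\big|\le bh|m|
$$

*almost everywhere on $[0,h]$, for all $z,m\in\mathbf R^n$. Here $U_i(t)=\Psi_i(t/\delta)$ for $t<\delta$, and $U_i(t)=0$ otherwise.*

*Then some table assigns synchronizing controllers to the agents (6).*

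*Proof.* By Assumption 2, agents with the same label can be given the same kernels. Consider (7) with $\Sigma_i=(h,k,\Phi_i,\Psi_i)$ and $2h<T_d$. Fix $\bar\mu\in(\mu,\alpha)$. In Steps 1–3, the constants in $\lesssim$ are independent of $h$, $T$, $\lambda\in[0,\bar\mu]$, $\varepsilon$, $w$ and the solution.

*Step 1: removing the pulses from the state.* Let $s$ be the last firing time of agent $i$ with $s\le t$, and let $m_i(t)$ be the median computed at $s$. It is zero if $s\le0$. Put

$$
z_i(t)=x_i(t)-Y_i(t-s)m_i(t).
$$

By (H3), $z_i$ is absolutely continuous, $z(0)=x(0)$, and

$$
|\dot z_i-\phi(z_i)-R_1m_i-w_i|\le bh|m_i|.\tag{14}
$$

Let $\tilde e=(\Pi\otimes I)z$ and $\tilde\xi_i=\sum_j\mathcal L_{ij}z_j$. Define the finite numbers

$$
E=\|\tilde e\|_{\psi,T},\qquad Z=\|m\|_{\psi,T},\qquad W=b_h\|w\|_{\psi,T}.
$$

Since $\phi$ is Lipschitz and $\Pi\mathbf 1=0$, inequality (14) gives

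$$
|\dot{\tilde e}|\lesssim(E+Z+W)\psi.\tag{15}
$$

*Step 2: estimating the medians.* Fix a firing time $s\in[0,T]$ of agent $i$. Call one of its slots *spoiled* if its interior meets a pulse interval of some agent or contains some $t_j$, including $t_0=0$.

Modulo $h$, the pulse intervals of one agent form a single arc of length $\delta$, so they spoil at most two slots. At most one $t_j$ lies in $[s-h,s]$. Thus at most $2N+1$ of the $4N+3$ slots are spoiled. Each component of the median therefore lies between two values coming from unspoiled slots. It follows that

$$
|m_i(s)-y|\le\sqrt n\max_{l\text{ unspoiled}}|v_l-y|\qquad\text{for every }y\in\mathbf R^n.\tag{16}
$$

An unspoiled slot in negative time has $v_l=0$. Any other unspoiled slot is an interval $[t',t'+\delta]\subset[0,T]$. In its interior, $\mathcal L$ is constant, all controller outputs vanish, and $|x-z|\lesssim hZ\psi$. Hence $\dot\xi_i=A\xi_i+D_1\varphi_i+\omega_i$ there, with

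$$
\varphi_i=\sum_ja_{ij}\big(f(x_i)-f(x_j)\big),\qquad \omega_i=\sum_j\mathcal L_{ij}w_j,
$$

and $|\xi_i|+|\varphi_i|\lesssim(E+hZ)\psi$. Property (H2) yields

$$
|v_l-R_2\tilde\xi_i(t')|\lesssim(hE+hZ+W)\psi(s).\tag{17}
$$

Taking $y=0$ in (16) gives $Z\lesssim E+hZ+W$. For small $h$, therefore,

$$
Z\lesssim E+W.\tag{18}
$$

Let $\chi$ be the indicator function of $\bigcup_j[t_j,t_j+2h]$. If $\chi(t)=0$, the slots that define $m_i(t)$ lie in $[t-2h,t]\subset(0,T]$, where $\mathcal L$ is constant. We then apply (16) with $y=R_2\tilde\xi_i(t)$ and use (15), (17) and (18). If $\chi(t)=1$, we use only (18). In both cases,

$$
|m_i(t)-R_2\tilde\xi_i(t)|\lesssim\big((h+\chi(t))E+W\big)\psi(t).\tag{19}
$$

*Step 3: closing the loop.* By (14), (18) and (19), $z$ solves (12) with $|d|\lesssim((h+\chi)E+W)\psi$. The times $t_j$ are at least $T_d$ apart, so summing a geometric series gives

$$
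\int_0^t\mathrm e^{-(\alpha-\bar\mu)(t-s)}\chi(s)\,ds\lesssim h.
$$

Now (13) implies $E\lesssim|e(0)|+hE+W$. Fix a rational $h$ so small that the term $hE$ can be absorbed. Then $E+Z\lesssim|e(0)|+W$. Since

$$
\|e\|_{\psi,T}\le E+Z\max_i\|Y_i\|_\infty,
$$

inequality (8) follows, with $\Gamma$ depending on this fixed $h$.

*Step 4: making the kernels rational.* Replacing $(\Phi_i,\Psi_i)$ by $(\Phi_i',\Psi_i')$ changes the controller output at time $t$ by at most

$$
\sqrt n\big(\|\Psi_i'-\Psi_i\|_\infty\|\Phi_i'\|_\infty+\|\Psi_i\|_\infty\|\Phi_i'-\Phi_i\|_\infty\big)\sup_{[t-2,t]}|\zeta_i|.
$$

By the Weierstrass theorem, we can choose rational polynomial kernels, one pair per label, that make this coefficient arbitrarily small. Since $|\zeta_i|\lesssim|e|$, the change then acts in (7) as an extra disturbance of weighted norm at most $\|e\|_{\psi,T}/(2\Gamma)$. The new controllers thus satisfy (8) with constant $2\Gamma$, and they form a table. ∎

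We can now prove the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $(A+\mu I,B_i)$ is stabilizable and $(A+\mu I,C_i)$ is detectable for every $i$. Then the agents (1) reach consensus under the protocol (4)–(5), for all initial states and clock offsets. The bounds (9) hold with $M$ independent of the initial states. In particular, each index $c_i$ is constant after a finite time.*

*Proof.* By Lemmas 2 and 3, it suffices to verify (H1)–(H3). Let $S$ be the real spectral projection of $A$ for the eigenvalues with real part at least $-\mu$. The hypotheses say that $\operatorname{im}S$ lies in the controllable subspace of $(A,B_i)$, and that the unobservable subspace of $(A,C_i)$ lies in $\ker S$. Take $R_1=-\kappa S$ and $R_2=S$, with $\kappa>0$ to be chosen.

*(H1).* There are $\beta_0\ge1$ and $a>0$ such that $|\mathrm e^{-t\Pi\mathcal L}\Pi|\le\beta_0\mathrm e^{-at}$ for $t\ge0$ and every value of $\mathcal L$. The transition matrix $\Theta$ of $-\kappa\Pi\mathcal L(t)$ therefore satisfies

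$$
|\Theta(t,s)\Pi|\le\beta_0^{\,2+(t-s)/T_d}\,\mathrm e^{-\kappa a(t-s)}.
$$

Since $S$ commutes with $A$, the disagreement of (12) has transition matrix

$$
\Pi\otimes\mathrm e^{A(t-s)}(I-S)+\Theta(t,s)\Pi\otimes\mathrm e^{A(t-s)}S.
$$

The first term decays at some rate $\alpha>\mu$. For large $\kappa$, so does the second. This gives (13).

*(H2).* The kernel of the Gramian

$$
G_o=\int_0^1\mathrm e^{A^T\delta\tau}C_i^TC_i\mathrm e^{A\delta\tau}\,d\tau
$$

is the unobservable subspace, so $SG_o^+G_o=S$. Put $\Phi_i(\tau)=SG_o^+\mathrm e^{A^T\delta\tau}C_i^T$. By variation of constants, the integral in (H2) equals $S\xi(0)$ plus a bounded linear function of $\omega$.

*(H3).* The image of the Gramian

$$
G_c=\int_0^\delta\mathrm e^{-At}B_iB_i^T\mathrm e^{-A^Tt}\,dt
$$

is the controllable subspace. It contains the columns of $Q_h=\int_0^h\mathrm e^{-At}R_1\,dt$. Put $\Psi_i(\tau)=B_i^T\mathrm e^{-A^T\delta\tau}G_c^+Q_h$, and define $Y_i$ by

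$$
\dot Y_i=AY_i+B_iU_i-R_1,\qquad Y_i(0)=0.
$$

The left side of the displayed inequality in (H3) is then zero, and $Y_i(h)=\mathrm e^{Ah}(G_cG_c^+Q_h-Q_h)=0$. For $t\in[\delta,h]$ we have $Y_i(t)=\int_t^h\mathrm e^{A(t-s)}R_1\,ds$, so $|Y_i(t)|\le h\,\mathrm e^{|A|}|R_1|$. ∎

**Remark 1.** For identical agents, the hypothesis on the dynamics cannot be weakened. Suppose that some protocol based on $\zeta_1,\dots,\zeta_N$, possibly centralized and model-based, gives $\mathrm e^{\mu t}e(t)\to0$ from all initial states. No input affects the uncontrollable modes of $x_1-x_2$, so $(A+\mu I,B)$ is stabilizable. Adding an unobservable free motion to $x_1$ changes no measurement and no input, so $(A+\mu I,C)$ is detectable. Under Assumption 1, protocol (4)–(5) thus succeeds for identical linear agents whenever any such protocol does. For controllable and observable agents, every $\mu$ is allowed.

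**Remark 2.** Some way to break symmetry is necessary for non-identical agents. Take $N=2$, $n=1$, $a_{12}=a_{21}=1$, $A=B_1=B_2=C_1=1$ and $C_2=-1$. Then $\zeta_1=\zeta_2$. Identical deterministic controllers with equal clocks give $u_1=u_2$, and $x_1-x_2$ diverges unless it starts at zero.

**Remark 3.** The quantities $N$, $n$, $T_d$, $A$, $B_i$ and $C_i$ enter only the proof. The constant $M$ depends on them, on the graphs and offsets, and on the position of a suitable table in the list. It may be enormous, and so may the pulses. The bound (9) does not tend to zero with $e(0)$, and Lyapunov stability is not claimed.

## III. Adaptive Consensus for Multi-Agent Systems with Unknown Lipschitz Nonlinearity

We now apply the same protocol to the agents (6), where $D_1$, $f$ and the Lipschitz constant are also unknown. Stabilizability is replaced by a contraction condition.

**Assumption 3.** There are a matrix $B$ with $\operatorname{im}B\subset\operatorname{im}B_i$ for all $i$, a matrix $X>0$ and a number $a>0$ such that

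$$
y^TX\big(\phi(x+y)-\phi(x)\big)\le-(\mu+a)\,y^TXy\qquad\text{for all }x\in\mathbf R^n,\ y\in\ker B^TX.\tag{20}
$$

The triple $(A,D_1,C)$ is *strongly observable* if $\dot\xi=A\xi+D_1\varphi$ and $C\xi\equiv0$ imply $\xi\equiv0$, whatever the input $\varphi$. This always holds for $C=I$. It is equivalent [21, Ch. 7] to the condition that the equations

$$
CA^j\xi_0+\sum_{l<j}CA^{j-1-l}D_1\varphi_l=0,\qquad j=0,\dots,n-1,
$$

force $\xi_0=0$. In that case $\xi_0$ is a linear function of the left sides. Hence there are matrices $G_0,\dots,G_{n-1}$ with

$$
\sum_jG_jCA^j=I,\qquad \sum_{j>l}G_jCA^{j-1-l}D_1=0\quad(0\le l\le n-2).\tag{21}
$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let every $(A,D_1,C_i)$ be strongly observable. Then all conclusions of Theorem 1 hold for the agents (6) under the protocol (4)–(5).*

*Proof.* We verify (H1)–(H3) with $R_1=-\kappa BB^TX$ and $R_2=I$.

*(H1).* For each value $\mathcal L$ of the Laplacian, the Lyapunov equation on $\mathbf 1^\perp$ gives a symmetric matrix $H_{\mathcal L}=\Pi H_{\mathcal L}\Pi$, positive definite on $\mathbf 1^\perp$, with $H_{\mathcal L}\mathcal L+\mathcal L^TH_{\mathcal L}=\Pi$. Choose $\eta\ge1$ such that $H_{\mathcal L'}\le\eta H_{\mathcal L}$ for all pairs of values. On $[t_j,t_{j+1})$, put

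$$
H(t)=\eta^{\min\{1,(t-t_j)/T_d\}}H_{\mathcal L(t)}.
$$

Then $H$ and $\dot H$ are bounded between switches, $H$ does not increase at a switch, and $H\mathcal L+\mathcal L^TH\ge\Pi$.

Split the disagreement of (12) as $\tilde e_i=e_i'+e_i''$, with $e_i'\in\ker B^TX$ and $e_i''\in\operatorname{im}B$. These subspaces are $X$-orthogonal complements, and $\sum_ie_i'=\sum_ie_i''=0$. Define

$$
V_1=\sum_ie_i'^TXe_i',\qquad V_2=e''^T(H(t)\otimes X)e''.
$$

The sum $V=V_1+V_2$ lies between two positive multiples of $|\tilde e|^2$. The positive constants $b_1,\dots,b_4$ below do not depend on $\kappa$.

The coupling lies in $\operatorname{im}B$ and does not contribute to $\dot V_1$. With $\bar z$ the mean of the $z_i$,

$$
\dot V_1=2\sum_ie_i'^TX\big(\phi(\bar z+e_i'+e_i'')-\phi(\bar z)+d_i\big).
$$

Adding and subtracting $\phi(\bar z+e_i')$ and using (20) gives

$$
\dot V_1\le-2(\mu+a)V_1+b_1|e'|\big(|e''|+|d|\big).
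$$

The coupling contributes $-\kappa e''^T\big((H\mathcal L+\mathcal L^TH)\otimes XBB^TX\big)e''$ to $\dot V_2$. Since $B^TX$ is injective on $\operatorname{im}B$,

$$
\dot V_2\le-\kappa b_2|e''|^2+b_3|e''|\big(|e'|+|e''|+|d|\big).
$$

For large $\kappa$, Young's inequality gives $\dot V\le-(2\mu+a)V+b_4\sqrt V\,|d|$. As $V$ does not increase at switches, (13) follows with $\alpha=\mu+a/2$.

*(H2).* Let $\rho\ge0$ be smooth, with support in $(0,\delta)$ and integral one. Write $\langle y\rangle_j=(-1)^j\int_0^\delta\rho^{(j)}y\,dt$. Integration by parts gives $\langle\xi\rangle_{j+1}=\langle\dot\xi\rangle_j$, and hence

$$
\langle\xi\rangle_j=A^j\langle\xi\rangle_0+\sum_{l<j}A^{j-1-l}\langle D_1\varphi+\omega\rangle_l.
$$

Take $G_j$ from (21) with $C=C_i$, and put $\Phi_i(\tau)=\delta\sum_j(-1)^j\rho^{(j)}(\delta\tau)G_j$. The integral in (H2) is $\sum_jG_jC_i\langle\xi\rangle_j$. By (21), it equals $\langle\xi\rangle_0$ plus a bounded linear function of $\omega$. Finally, uniformly in $h\le1$,

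$$
|\langle\xi\rangle_0-\xi(0)|\lesssim h\big(|\xi(0)|+\|\varphi\|_\infty+\|\omega\|_\infty\big).
$$

*(H3).* Take $\Psi_i=kB_i^+R_1$ and $Y_i(t)=\int_0^t(B_iU_i-R_1)\,ds$. Then $B_i\Psi_i=kR_1$, so $Y_i(h)=0$ and $|Y_i|\le h|R_1|$ on all of $[0,h]$. The inequality in (H3) reduces to the Lipschitz bound for $\phi$. ∎

**Remark 4.** With $\mu=0$ and $B_i=B$, Assumption 3 follows from the design conditions in [1]. For linear agents, take $X=P^{-1}$ from Lemma 1. For Lipschitz agents, the LMI of [1, Theorem 2] reads, with $X=Q^{-1}$,

$$
XA+A^TX-\tau XBB^TX+\gamma^2XD_1TD_1^TX+T^{-1}<0.
$$

This gives (20) when combined with the estimate used in [1],

$$
2y^TXD_1\big(f(x+y)-f(x)\big)\le y^T\big(\gamma^2XD_1TD_1^TX+T^{-1}\big)y.
$$

That estimate holds when $f$ is $\gamma$-Lipschitz for the norm $|T^{-1/2}\cdot|$, which is the usual condition when the scaling $T$ is a multiple of $I$. Here the LMI only has to be feasible. No agent has to know or solve it.

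**Remark 5.** Assumption 3 holds for strict-feedback agents, for every Lipschitz constant and every $\mu$. Let $\phi(x)=A_0x+\phi_0(x)$, where $A_0$ is the upper shift and the $j$-th entry of $\phi_0$ depends only on the first $j$ coordinates. Let $B$ be the last unit vector, and let each $B_i$ be a nonzero multiple of $B$. Controllability gives $X_0>0$ and $a_0>0$ with $y^TX_0A_0y\le-a_0|y|^2$ on $\ker B^TX_0$.

Use the standard high-gain scaling $\Delta=\operatorname{diag}(1,\eta^{-1},\dots,\eta^{1-n})$, and put $X=\Delta X_0\Delta$. Then $\Delta A_0=\eta A_0\Delta$, and $|\Delta(\phi_0(x+y)-\phi_0(x))|\le\gamma'|\Delta y|$ with $\gamma'$ independent of $\eta\ge1$. The left side of (20) is at most $(-\eta a_0+\gamma'|X_0|)|\Delta y|^2$, which suffices for large $\eta$.

## IV. Extensions

### A. An edge-based protocol without a model

When identical agents measure relative states, as in [1], the model can be removed while keeping the form of (2).

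Fix a sequence $F_1,F_2,\dots$ in which every rational $p\times n$ matrix occurs infinitely often and $|F_l|\le l$. Put $s_l=(l!)^3$. Let $F(s)=F_1$ on $[0,s_1]$ and $F(s)=F_l$ on $[2s_{l-1},s_l]$ for $l\ge2$, and interpolate linearly in between. Consider

$$
u_i=\sum_ja_{ij}(t)F(c_{ij})(x_i-x_j),\qquad \dot c_{ij}=\kappa_{ij}a_{ij}(t)|x_i-x_j|^2.\tag{22}
$$

The numbers $\kappa_{ij}>0$ and $c_{ij}(0)\ge0$ are arbitrary and need not be symmetric. This protocol uses no pulses, clocks or labels.

**Theorem 3.** *Let $B_i=B$ in (6). Suppose that Assumption 1 holds, and that Assumption 3 holds with this $B$ and $\mu=0$, as it does for every stabilizable linear agent. Then (22) achieves consensus, and every $c_{ij}$ has a finite limit.*

*Proof.* The verification of (H1) in Theorem 2 gives (13) for the coupling matrix $BK_0$, where $K_0=-\kappa B^TX$. By Gronwall's inequality, (13) persists, with a smaller $\alpha>0$, for $BK$ with $K$ rational and close to $K_0$. The closed loop is (12) with $z=x$, coupling matrix $BK$ and

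$$
d_i=B\sum_ja_{ij}\big(F(c_{ij})-K\big)(x_i-x_j).
$$

Take $l\ge2$ with $F_l=K$, and suppose that all weights are at most $s_l$ on $[0,T]$. With constants independent of $l$ and $T$,

$$
\int_0^T|d|^2dt\lesssim\sum_{i,j}\int_0^T|F(c_{ij})-K|^2\,\dot c_{ij}\,dt\lesssim\int_0^{s_l}|F(s)-K|^2ds\le8l^2s_{l-1}=\frac{8s_l}{l}.
$$

By (13) and Young's convolution inequality,

$$
c_{ij}(T)-c_{ij}(0)\lesssim\int_0^T|e|^2dt\lesssim|e(0)|^2+s_l/l.
$$

Since $l$ can be taken arbitrarily large, there is an $l$ for which no weight ever reaches $s_l$. The solution is then global, the nondecreasing weights converge, and $d\in L^2[0,\infty)$. Now (13) gives $e(t)\to0$. ∎

### B. Bounded disturbances and noise

Add a measurable disturbance $w_i$ to (6), and let agent $i$ measure $\hat\zeta_i=\zeta_i+n_i$, with $n_i$ right-continuous. Suppose that $|w_i|,|n_i|\le\bar w$ for an unknown $\bar w$. Run (5) on $\hat\zeta_i$, and for a chosen $\varepsilon>0$ replace (4) by

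$$
|\hat\zeta_i(t)|<\sigma_{c_i}\big(\mathrm e^{-(\mu+1/c_i)(t+\theta_i)}+\varepsilon\big).\tag{23}
$$

**Theorem 4.** *Under the hypotheses of Theorem 1 or Theorem 2, there is a constant $M$, independent of $x(0)$, $\varepsilon$ and the disturbances and noise, such that with $r=3+|e(0)|+\bar w/\varepsilon$,*

$$
c_i(t)\le M\ln r,\qquad |e(t)|\le Mr(\ln r)^M\Big(\exp\Big(-\mu t-\frac t{M\ln r}\Big)+\varepsilon\Big).
$$

*Proof.* Follow the proof of Lemma 2 with this $r$ and $\psi(t)=\mathrm e^{-(\mu+1/c)t}+\varepsilon$. The comparison made there gives $|u_i-\Sigma_{i,c}[\hat\zeta_i]|\lesssim\sigma_c\psi/c$. By (10), $|w_i|,|n_i|\le r\psi\le\sigma_{c-1}\psi$. Then (3) also gives

$$
|\Sigma_{i,c}[\hat\zeta_i]-\Sigma_{i,c}[\zeta_i]|\lesssim\sigma_c\psi/c.
$$

The total disturbance in (7) is thus at most a constant times $\sigma_c\psi/c$. Hence (11) holds for $\hat\zeta_i$, with a larger $b_0$. With index $c$, the right side of (23) is at least $\mathrm e^{-\bar\mu\theta_i}\sigma_c\psi$. The rest of that proof is unchanged. ∎

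**Remark 6.** Theorems 1–3 include leader-follower networks. An agent that never has an in-neighbor applies $u_i=0$, and all other states approach its free motion. Such a leader needs no stabilizability or detectability hypothesis, because its label and its matrices $B_i$, $C_i$ can be replaced by those of a follower without changing any trajectory.

## V. Examples

**Example 1.** The manipulators simulated in [1] have the form

$$
\begin{aligned}
\dot x_{i1}&=x_{i2},&\dot x_{i2}&=\pi_1x_{i1}+\pi_2x_{i2}+\pi_3x_{i3}+g_iu_i,\\
\dot x_{i3}&=\pi_4x_{i4},&\dot x_{i4}&=\pi_5(x_{i1}-x_{i3})+\pi_6\sin x_{i3}.
\end{aligned}
$$

There, all coefficients are known, the motor gains $g_i$ are equal, and all four relative states are measured. Assume instead only that $\pi_3\pi_4\pi_5g_i\ne0$ and that $C_i=[1\ 0\ 0\ 0]$.

In the order $(x_{i3},x_{i4},x_{i1},x_{i2})$, and after a diagonal scaling, the model has the form of Remark 5. With $D_1=[0\ 0\ 0\ 1]^T$, the first three equations show that $(A,D_1,C_i)$ is strongly observable. Under Assumption 1 and with distinct labels, Theorem 2 therefore gives consensus at any prescribed rate from relative motor angles alone. The coefficients are unknown, and the motor gains may differ in size and sign.

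**Example 2.** For identical agents with a common label, a search through time-invariant linear compensators as in [14] may contain no common compensator that works. Take a minimal realization of

$$
G(s)=\frac{s-2}{s^2-1}
$$

on an undirected cycle with unit weights, whose length $N$ is a multiple of 12. The Laplacian eigenvalues include $1$, $2$, $4$ and $\lambda_N=2-2\cos(2\pi/N)$.

Suppose that, for infinitely many such $N$, a common proper rational compensator $u_i=-K_N(s)\zeta_i$ makes the disagreement dynamics internally stable. Then $H_N=GK_N$ has a pole at $1$ and a zero at $2$. In the open right half-plane it omits the values $-1$, $-1/2$, $-1/4$ and $-1/\lambda_N$.

By Montel's theorem, a subsequence converges locally uniformly, in the spherical metric, to a meromorphic $H$ with $H(1)=\infty$ and $H(2)=0$. Near $s=1$, the zero-free functions $1/H_N+\lambda_N$ then converge uniformly to $1/H$, which has an isolated zero at $1$. This contradicts Hurwitz's theorem.

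So no such compensator exists for large $N$, whatever its order. This is a form of the classical gain-margin limitation [22]. Theorem 1 nevertheless applies for every $N$, with a common label and without knowledge of $G$ or $N$.

## VI. Conclusion

One distributed protocol, which uses no agent model and no graph information, achieves exponential consensus from relative outputs for all stabilizable and detectable linear agents with a common state matrix. It also covers Lipschitz agents under contraction and strong observability conditions. The analysis assumes finitely many graphs with spanning trees, a positive dwell time, clocks of equal rate, and different labels for different agents. Finding model-free protocols with moderate transients remains open.
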